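# Collateral Regret of Anomalies in Networked Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the networked bandit model of Cheng and Maghsudi, $n$ users with $d$ features share preferences through a known influence matrix, and at most $s$ preference entries are anomalous. We ask how much regret these anomalies can impose on the normal users. We assume Gaussian noise, diverse contexts, and a redundant network, in which no $2s$ users carry more than a quarter of the energy of any network signal.

Let $n$ be large, let $s$ be at most a small fraction of $n$, and let the horizon be $T\ge(nd)^6$. If anomalies may be arbitrarily small, we prove that the worst-case minimax regret over such networks is
$$\xi\sqrt{dT}+s\sqrt{T/n}+s^{1/4}\sqrt{\xi T}$$
up to logarithmic factors, where $\xi\in[2,\sqrt n]$ bounds a leverage index of the network. A learner who is told where the anomalies are pays only the first two terms. The third can exceed both by a factor of order $n^{1/8}$, and this exponent is sharp. We also determine how that term depends on the largest leverage and on the smallest anomaly.

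## I. Introduction

Contextual bandits are a standard model for personalized recommendation. When the users form a network, feedback from one user is informative about others, and pooling it reduces regret [2], [3]. Pooling also lets an abnormal user distort what is recommended to everyone else.

Cheng and Maghsudi [1] formalize this tension. Their preference matrix is $\Theta W+V$, where $W$ is a known influence matrix and $V$ is an unknown $s$-sparse residual. They state an upper bound with leading terms $\tilde O(dn\sqrt T+\sqrt{sT})$, and a lower bound that likewise adds a network term to $\sqrt{sT}$. They leave open the effect of imperfectly detected anomalies at highly connected nodes.

We quantify this effect on networks that are redundant enough for detection to be well posed. The relevant notion of a central user turns out to be statistical leverage. Anomalies at high-leverage users can cancel almost all the information that those users provide, while remaining too small to detect. The normal users must then learn on their own what the network should have taught them. We call the resulting loss *collateral regret*. Under Gaussian noise and diverse contexts, we obtain the following results.

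- We construct redundant networks on which every algorithm suffers collateral regret. For $d=1$, $s=\lfloor\sqrt n\rfloor$, $T\ge n^6$ and no minimum anomaly size, a learner who knows the anomaly locations has regret $O(\sqrt T)$. Without that knowledge, the minimax regret is $\tilde\Omega(n^{1/8}\sqrt T)$.
- We prove an upper bound for every redundant network. For long horizons, the two bounds determine the worst-case regret up to logarithmic factors, jointly in $n,d,s,T$, two leverage parameters and the minimum anomaly size.
- The general algorithm is not computationally efficient. A version based on convex programs attains the fourth-root rate for fixed $d$ and $s\le\sqrt n$.
- We give an elementary network, with at most two influencers per user, on which the collateral regret is $\tilde\Omega(s^{1/6}\sqrt T)$ for $s\le\sqrt n$ and long horizons.

Section II discusses earlier work, and Section III defines the problem. Section IV gives the algorithm and Section V the bounds. Section VI presents the elementary network, and Section VII concludes. The main proofs are in the Appendix.

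## II. Related Work

References [2], [3] use a known graph to share feedback among users, and [4] proves a lower bound for graph bandits in terms of an effective dimension. These models have no anomalies. Multi-task bandits with sparse deviations from one common parameter are studied in [6], [7], and contaminated multi-task estimation in [8]. The closest bandit lower bound is that of Kwon *et al.* [5], whose adversarial users hide a reward shift proportional to their share of the population. Their good users are all identical, so unequal leverage plays no role.

A second line of work concerns regression with corrupted responses. For Gaussian designs, the optimal error is, up to logarithms, the clean error plus the fraction of outliers [9]. For fixed designs with a restricted isometry property, [10] bounds the additional Euclidean error by $\tilde O(\sqrt s)$, which corresponds to the term $\sqrt{sT}$. Regret is governed by the sum of the users' errors, and we show that this loss follows a different law. Reference [11] finds that knowing the corruption locations gives no general advantage in a model with Gaussian covariates. In our setting the advantage is polynomial.

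We use several known ideas. Hiding a location shift behind mean-shift outliers underlies the lower bounds of [12]–[14], and Lemma 3 is a lattice version of that device. Our estimator is of minimum-distance type [15]. Its analysis uses Kashin representations [16] and Maurey's sampling argument [17]. To our knowledge, the collateral term, the networks that force it, and the matching upper bound are new.

## III. Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,1}$ for the sum of the column norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A subscript $S$ sets the coordinates outside $S$ to zero. We put $\ell=\log(ndT)$, and a tilde hides powers of $\ell$. The constants $c,C>0$ may change between lines and depend only on the constants in Assumption 3. Throughout, $n$ exceeds an absolute constant.

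The known matrix $W\in\mathbb R^{n\times n}$ is nonnegative, and its columns sum to one. The preferences are the columns $M_u$ of
$$M=\Theta W+V\in\mathbb R^{d\times n}.$$
In round $t$, a uniformly random user $u_t$ arrives with a finite arm set $\mathcal A_t$. The learner picks $x_t\in\mathcal A_t$ and observes $\langle x_t,M_{u_t}\rangle+\eta_t$, where $\eta_t\sim\mathcal N(0,1)$. Users, arm sets and noises form three independent i.i.d. sequences. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-x_t,M_{u_t}\rangle .$$

**Assumption 1 (Instances).** Each column of $\Theta$ has norm at most $1$. The matrix $V$ has at most $s$ nonzero entries, each with absolute value in $[\gamma,1]$. The parameters $1\le s\le n$ and $\gamma\in[0,1/2]$ are known.

Let $R^*(W,T)$ be the minimax regret over these instances. Let $R^\circ(W,T)$ be the minimax regret of an *informed* learner, who is given the support of $V$.

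Let $L$ be the row space of $W$ and $P$ the orthogonal projection onto $L$. The *leverage* of user $u$ is
$$h_u=P_{uu}=\max_{0\ne z\in L}z_u^2/\|z\|^2 .$$
Since $\mathbf 1\in L$, we have $1/n\le h_u\le1$. Table I defines the quantities in our bounds.

**Table I: Notation**

| Symbol | Definition |
|---|---|
| $\xi(W)$ | leverage index $n^{-1/2}\sum_u\sqrt{h_u}\in[1,\sqrt n]$ |
| $h(W)$ | largest leverage $\max_u h_u$ |
| $\Phi(\xi,h)$ | $\min\{\xi\sqrt s,\ (d\xi^2s^2h)^{1/3}\}$ |
| $T_\gamma$ | $\min\{T,n/\gamma^2\}$, equal to $T$ if $\gamma=0$ |
| $\sigma_W$ | smallest nonzero singular value of $W$ |
| $T_W$ | $\max\{(nd)^4,\ n^3d/\sigma_W^2\}$ |

**Assumption 2 (Redundant Network).** For all $z\in L$ and $|S|\le2s$, we have $\|z_S\|^2\le\|z\|^2/4$. Equivalently, $\|Pv\|^2\le\|v\|^2/4$ for all $2s$-sparse $v$.

**Remark 1.** Assumption 2 holds whenever $h(W)\le1/(8s)$. No condition of this kind appears in [1], but detection requires one. For $W=I$, the choice $\Theta=-V$ gives the same payoffs whichever user is anomalous.

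## IV. Algorithm

The algorithm plays greedily in epochs. Each epoch yields an observation
$$Y=M+\tau\Xi, \tag{1}$$
where $\Xi$ has independent standard Gaussian entries. We estimate $M$ from $Y$ by one of two rules. Below, $C_1$ is a sufficiently large constant.

**Rule A (small anomalies).** Partition the users into at most $C\ell$ classes of the form $\mathcal C=\{u:2^{-k-1}<h_u\le2^{-k}\}$. For each class, choose an orthonormal basis $f_1,f_2,\dots$ of $L$ that diagonalizes the form $z\mapsto\|z_{\mathcal C}\|^2$. Denote the eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, and put $F_j=\operatorname{span}\{f_1,\dots,f_j\}$. These are the directions that the class observes best. For $j>\dim L$, put $F_j=L$ and $\lambda_j=0$.

Let $\psi_\rho$ clip each coordinate to $[-\rho,\rho]$. For $j\ge1$, the test family $\mathcal G_j$ contains the following vectors, for all classes:

1. $(I-P)v$, for every $j$-sparse $v$.
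2. All the $f_k$, and the vectors $a_w$ of Lemma 6 for $w$ in a fixed $1/2$-net of the unit sphere of $F_j$ with at most $5^j$ points.
3. $\psi_\rho(z)_{\mathcal C}$, for all $\rho>0$ and $z=f+Pv$ with $f\in F_j$ and $v$ $j$-sparse.

Rule A returns any $\widehat M=\widehat Z+\widehat V$ such that $\widehat Z$ has rows in $L$, $\widehat V$ is $s$-sparse, and every row $y$ of $Y-\widehat M$ satisfies
$$|\langle g,y\rangle|\le C_1\tau\sqrt{j\ell}\,\|g\|\qquad(j\ge1,\ g\in\mathcal G_j). \tag{2}$$
It returns zero if no such matrix exists.

**Rule B (detectable anomalies).** Put $E_S=L+\mathbb R^S$. For each row $y$ of $Y$, choose $S$ with $|S|\le s$ to minimize $\operatorname{dist}(y,E_S)^2+3C_1\tau^2\ell|S|$, and project $y$ onto $E_S$.

**Algorithm 1** (with $c_0$ from Assumption 3)

1. Set $\widehat M=0$ and $t=\lceil C_1nd\ell\rceil$.
2. For $t$ rounds, play greedily with respect to $\widehat M$.
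3. From these rounds, compute each user's Gram matrix $G_u$. Put $\tau^2=2n/(c_0t)$. If some $G_u\not\succeq\tau^{-2}I$, go to step 6.
4. Let $Y_u$ be the least-squares estimate of $M_u$ plus independent $\mathcal N(0,\tau^2I-G_u^{-1})$ noise.
5. Update $\widehat M$ by Rule B if $\gamma^2\ge16C_1\tau^2\ell$, and by Rule A otherwise.
6. Double $t$ and return to step 2. Stop at round $T$.

The informed learner replaces step 5 by projecting each row onto $E_S$, where $S$ is the true support of that row of $V$.

## V. Theoretical Analysis

### A. Assumptions

**Assumption 3 (Diverse Contexts).** All arms have norm at most $\sqrt d$. There are known constants $c_0,c_1>0$ such that, for every $z\in\mathbb R^d$,
$$\mathbb E\max_{x\in\mathcal A}\langle x,z\rangle^2\le c_1\|z\|^2,\qquad \mathbb E[x(z)x(z)^\top]\succeq c_0I,$$
where $x(z)$ is the greedy arm for $z$.

For well-conditioned contexts, the second inequality is the usual consequence [18] of the symmetry and balance conditions adopted in [1]. Our lower bounds use *sign arms*: $\mathcal A=\{x,-x\}$ with $x$ uniform on $\{\pm1\}^d$. These satisfy Assumption 3 with $c_0=c_1=1$, as well as the context assumptions of [1].

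### B. Performance Guarantee

We first bound the errors of the two rules. In this subsection, $\xi=\xi(W)$, $h=h(W)$ and $\Phi=\Phi(\xi,h)$.

**Lemma 1 (Estimation).** Under Assumptions 1–2 and (1), with probability at least $1-1/T$, Rule A satisfies
$$\|\widehat M-M\|_{2,1}\le C\ell^2\tau\big(\xi\sqrt{dn}+s+\sqrt{n\Phi}\big).$$

*Proof.* See Appendix B.

**Lemma 2 (Detection).** Under Assumptions 1–2 and (1), the informed projection satisfies $\mathbb E\|\widehat M-M\|_{2,1}\le\tau(2\xi\sqrt{dn}+s)$. If $\gamma^2\ge16C_1\tau^2\ell$, Rule B finds the exact support of $V$ with probability at least $1-1/T$.

*Proof.* See Appendix C.

Define the rate
$$\mathcal R(\xi,h)=\xi\sqrt{dT}+s\sqrt{T/n}+\sqrt{\Phi(\xi,h)\,T_\gamma}. \tag{3}$$

**Theorem 1.** Under Assumptions 1–3, for every $T$, Algorithm 1 satisfies
$$R(T)\le C\ell^3\big(\mathcal R(\xi,h)+nd\big).$$
Moreover, $R^\circ(W,T)\le C\big(\xi\sqrt{dT}+s\sqrt{T/n}+nd\ell\big)$.

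**Proposition 1.** Under Assumptions 1–3, if $s\le\sqrt{nd}$, an algorithm that solves $O(\ell)$ convex programs of polynomial size per epoch has regret
$$\tilde O\big(\xi\sqrt{dT}+(sd)^{1/4}\sqrt{\xi T}+nd\big).$$

*Proofs.* See Appendix D.

### C. Lower Bounds

The next lemma shows that a user who is anomalous with probability about $p$ can conceal any preference of size about $p$ times the noise level.

**Lemma 3 (Camouflage).** Let $K\ge1$ be an integer, $a=(2K+1)^{-1/2}$ and $p\in(0,1]$. Let $q$ be the law on $\mathbb Z$ with $q(j)\propto e^{-|j|/K}$. For each $|z|\le pa/(96K^2)$ there is an integer random variable $J_z$ such that $\mathbb P(J_z=j)\le2pq(j)$ for $j\ne0$, and
$$d_{\rm TV}\big(z+aJ_z+\eta,\ aJ_0+\eta\big)\le4^{-K},$$
where $\eta\sim\mathcal N(0,1)$ is independent.

*Proof.* See Appendix E.

Thus $s$ anomalies can silence many more than $s$ users. From now on, $K=\lceil\log_2(1000nd)\rceil$ and $\Lambda=C_2K^3$, with $C_2$ a large absolute constant.

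**Lemma 4 (Silencing the Hubs).** Consider sign arms and an integer $T'$ with $T_W\le T'\le T$. Let $Q\succeq0$ have range in $L$, and let $\mathcal H$ be a set of $m$ users with $Q_{\mathcal H^c\mathcal H^c}\preceq I$. Suppose that either $m=0$, or
$$m\ge s,\qquad \max_{u\in\mathcal H}Q_{uu}\le\Big(\frac{s}{dm\Lambda}\Big)^2,\qquad \gamma^2T'\le\frac n{6K}. \tag{4}$$
Then every algorithm has an instance satisfying Assumption 1, with all anomalies in $\mathcal H$, on which the users outside $\mathcal H$ suffer regret at least
$$c\sqrt{dT'/n}\sum_{u\notin\mathcal H}\sqrt{Q_{uu}}.$$

The case $m=0$ gives the network term of the informed regret.

**Theorem 2.** For sign arms, every $W$ and every $T\ge T_W$,
$$R^\circ(W,T)\ge c\big(\xi(W)\sqrt{dT}+s\sqrt{T/n}\big).$$

*Proofs.* See Appendix F.

Our main result is that the third term of (3) is also necessary. Let $\mathcal W(\xi,h)$ be the set of redundant networks with $\xi(W)\le\xi$ and $h(W)\le h$.

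**Theorem 3.** Consider sign arms. Let $1\le s\le cn$, $4\le\xi^2\le nh\le n$, $\gamma\in[0,1/2]$ and $T\ge(nd)^6$. There is a symmetric $W\in\mathcal W(\xi,h)$ with
$$R^*(W,T)\ge \frac{c\,\mathcal R(\xi,h)}{\log^2(nd)}.$$
Together with Theorem 1, this gives
$$\sup_{W\in\mathcal W(\xi,h)}R^*(W,T)=\tilde\Theta\Big(\xi\sqrt{dT}+s\sqrt{T/n}+\sqrt{\Phi(\xi,h)\,T_\gamma}\Big).$$

*Proof.* See Appendix G.

**Corollary 1.** Consider sign arms with $d=1$ and $\gamma=0$. For every redundant $W$ and $T\ge T_W$,
$$R^*(W,T)/R^\circ(W,T)=\tilde O\big(\min\{s,n/s\}^{1/4}\big).$$
For $s\le cn$ and $T\ge n^6$, some redundant network attains this ratio up to logarithmic factors. Its largest order is $n^{1/8}$, at $s\asymp\sqrt n$.

*Proof.* By Theorems 1 and 2, the ratio is $\tilde O\big(1+s^{1/4}\sqrt\xi/(\xi+s/\sqrt n)\big)$ with $\xi=\xi(W)\ge1$. The fraction is at most $s^{1/4}$, and it is at most $(n/s)^{1/4}$ by the AM–GM inequality. Conversely, take $h=1$ and $\xi=\max\{2,s/\sqrt n\}$ in Theorem 3. Then $\Phi\ge\xi\sqrt s/2$, while $R^\circ\le C\xi\sqrt T$. ∎

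**Remark 2.** The largest leverage governs the collateral term. If leverage is flat, so that $h\asymp\xi^2/n$, then $\Phi\le C(\xi^2d+s^2/n)$ and the term is absorbed by the other two. For fixed $d$ and $\xi$, it has order $s^{1/6}\sqrt{T_\gamma}$ at $h\asymp1/s$. It saturates at $s^{1/4}\sqrt{T_\gamma}$ once $h\ge1/\sqrt s$.

Taking $h=1$ and $\gamma=0$ gives the rate in the abstract. Indeed, if $\Phi(\xi,1)<\xi\sqrt s$, then $\xi>\sqrt s$ and the first term dominates.

**Remark 3.** On the uniform network with $s\le n/8$, Theorem 1 gives regret $\tilde O(\sqrt{dT}+s\sqrt{T/n}+nd)$. The lower bound $\Omega(d\sqrt{nT}+\sqrt{sT})$ stated for this network in [1, Theorem 2] therefore cannot hold under Assumption 3. For fixed $\gamma>0$, the collateral term stops growing after $n/\gamma^2$ rounds. This supports the view in [1, Remark 3] that the effect of position is transient, and (3) gives the worst-case size of that transient on redundant networks.

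## VI. A Toy Example

Take sign arms, $d=1$, $\gamma=0$, $32\Lambda^2\le s\le\sqrt n$ and $T\ge n^4$. Put
$$r=\big\lfloor(s/(32\Lambda^2))^{1/3}\big\rfloor,\qquad N_0=\lfloor n/(2r)\rfloor,\qquad \epsilon=\sqrt{8s/n}.$$
Only $r+1$ users, labelled $0,\dots,r$, exert influence. Each influencer $j\ge1$ has $8s$ *fans*, who give weight $1$ to $j$. It also has $N_0$ *casual followers*, who give weight $\epsilon$ to $j$ and $1-\epsilon$ to influencer $0$. The remaining users, at least $n/4$ of them, follow only influencer $0$.

Fans have leverage at most $1/(8s)$. Every other user has $\sqrt{h_u}\le2/\sqrt n+\epsilon/\sqrt{8s}=3/\sqrt n$. Hence the network is redundant and $\xi(W)\le3+r\sqrt{8s/n}\le4$. By Theorem 1, $R^\circ=O(\sqrt T)$.

Now let $\theta_0=0$ and let $\theta_1,\dots,\theta_r$ be independent $\mathcal N(0,1/(\epsilon^2N_0))$ variables. Let $Q$ be the covariance of $\theta W$. On each group of casual followers, $Q$ equals $\mathbf 1\mathbf 1^\top/N_0\preceq I$. Each of the $m=8sr$ fans has variance at most $r/(2s)\le(s/(m\Lambda))^2$. Since $\sigma_W\ge1$, Lemma 4 applies with the fans as $\mathcal H$. The casual followers, none of whom is anomalous, suffer regret at least
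$$c\sqrt{rT}\ge c\,s^{1/6}\sqrt T/\log n.$$
Theorem 1 matches this up to logarithmic factors.

## VII. Conclusion

For long horizons, we determined the worst-case regret of redundant networked bandits with anomalies, up to logarithmic factors. It contains a term that couples the anomalies to the leverage of the network and falls on the normal users. Three questions remain open: an explicit rate for each individual network, the exact logarithmic factors, and an efficient algorithm that attains (3) in all regimes.

## Appendix

### A. Auxiliary Lemmas

**Lemma 5 (Standard Tail Bounds).**

(i) For a standard Gaussian vector $\eta$ and a matrix $\Gamma$, $\mathbb P(\|\Gamma\eta\|>\|\Gamma\|_F+x\|\Gamma\|)\le e^{-x^2/2}$ (Gaussian concentration).

(ii) Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $d$. If $\mathbb EG\succeq\mu I$, then $\mathbb P(G\not\succeq\mu I/2)\le de^{-\mu/(8d)}$. If $\mathbb EG\preceq\mu I$, then $\mathbb P(G\not\preceq2\mu I)\le de^{-\mu/(3d)}$ [21].

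(iii) Let $R$ be a $k\times r$ matrix of independent uniform signs. With probability at least $1-2e^{-x^2}$, all unit vectors $\theta$ satisfy $\big|\|R\theta\|-\sqrt k\big|\le C(\sqrt r+x)$ [20, Theorem 4.6.1].

**Lemma 6 (Kashin Representation, cf. [16]).** Under Assumption 2, for each unit $w\in L$ there is a vector $a_w$ with $Pa_w=w$, $\|a_w\|\le2$ and $\|a_w\|_\infty\le2/\sqrt s$.

*Proof.* Define the norm $\nu(y)=\inf\{\|x\|+\|v\|_1/\sqrt s:y=x+v\}$. Let $y=x+v\in L$, and let $S$ index the $s$ entries of $v$ that are largest in absolute value. Then
$$\|y\|/2\le\|y_{S^c}\|\le\|x\|+\|v\|_1/\sqrt s.$$
So $|\langle w,y\rangle|\le2\nu(y)$ on $L$. By Hahn–Banach, this functional extends to some $\langle a_w,\cdot\rangle$ on $\mathbb R^n$ with the same bound. The three claims follow. ∎

**Lemma 7 (Spread Frames).** There is an absolute constant $C_0\ge4$ with the following property. For $r,s\ge1$ and even $m\ge C_0(r+s)$, some $A\in\mathbb R^{m\times r}$ with rows $A_u$ satisfies $A^\top A=I$, $\mathbf 1^\top A=0$, and
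$$\frac r{2m}\le\|A_u\|^2\le\frac{2r}m,\qquad \|(A\theta)_S\|^2\le\frac{\|\theta\|^2}8\quad(|S|\le2s).$$

*Proof.* Let $R$ be an $(m/2)\times r$ random sign matrix. Apply Lemma 5(iii) to $R$ and, with a union bound, to all its submatrices with $2s$ rows. For large $C_0$, with positive probability, $\frac m4I\preceq R^\top R\preceq mI$ and every such submatrix has squared norm at most $C(r+s\log(em/s))\le m/32$. Stack $R$ on $-R$ to form $\tilde R$, and take $A=\tilde R(\tilde R^\top\tilde R)^{-1/2}$. ∎

### B. Proof of Lemma 1

By scaling, take $\tau=1$.

*Step 1: the true matrix is feasible.* We claim that $\mathcal G_j$ lies in a union of at most $(2n)^{Cj}$ subspaces of dimension at most $3j$. This is immediate for the first two kinds of tests.

For the third kind, fix the class and the support of $v$, so that $z$ ranges over a space of dimension at most $2j$. The $2n$ hyperplanes $z_u=\pm1$ produce at most $(4n+1)^{2j}$ sign patterns, and $\psi_1$ is affine on each pattern. Since $\psi_\rho(z)=\rho\psi_1(z/\rho)$, each pattern contributes a subspace of dimension at most $2j+1$. This proves the claim.

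By Lemma 5(i) and a union bound, all rows of $\Xi$ satisfy (2) with probability at least $1-1/T$. We work on this event. Then $\widehat M-M=Z+B$, where $Z$ has rows in $L$ and $B$ is $2s$-sparse. Each row $\delta=z+b$ of this matrix satisfies (2) with constant $2C_1$.

*Step 2: the sparse part.* If $b$ has $k$ nonzero entries, then
$$\|(I-P)b\|^2=\langle(I-P)b,\delta\rangle\le C\sqrt{k\ell}\,\|(I-P)b\|.$$
Assumption 2 gives $\|b\|\le C\sqrt{k\ell}$, so $\beta:=\|b\|_1\le Ck\sqrt\ell$. Summing over the rows,
$$\|B\|_1=\sum_i\beta_i\le Cs\sqrt\ell. \tag{5}$$

*Step 3: approximation on one class.* Fix a class $\mathcal C$, and put $N=|\mathcal C|$ and $H=\sum_{u\in\mathcal C}h_u=\sum_k\lambda_k$. Leverages within a class differ by a factor of at most $2$, and the $\lambda_k$ are nonincreasing. Hence
$$NH\le2\xi^2n,\qquad \lambda_{j+1}\le H/(j+1). \tag{6}$$
Fix a row and an integer $j\ge0$. Let $\Pi_j$ be the projection onto $F_j$, with $\Pi_0=0$. We give two approximations $z'$ of $z$ and bound $D=\|(z-z')_{\mathcal C}\|$ for each.

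First take $z'=\Pi_jz$. For $w$ in the net of $F_k$,
$$|\langle w,z\rangle|=|\langle a_w,\delta-b\rangle|\le C\sqrt{k\ell}+2\beta/\sqrt s.$$
Thus $\|\Pi_kz\|^2\le C(k\ell+\beta^2/s)$ for every $k$. Put $\mu_k=\min\{\lambda_k,\lambda_{j+1}\}$. Summation by parts gives
$$D^2\le\sum_k\mu_k\langle f_k,z\rangle^2=\sum_k(\mu_k-\mu_{k+1})\|\Pi_kz\|^2\le C\ell H+\frac{CH\beta^2}{s(j+1)}. \tag{7}$$

Second, there is a $j$-sparse $b'$ with $\|P(b-b')\|^2\le2h\beta^2/(j+1)$. For $j=0$ or $\beta=0$, take $b'=0$. Otherwise, average $j$ independent vectors, each equal to $\beta\operatorname{sign}(b_u)e_u$ with probability $|b_u|/\beta$. This gives $\mathbb E\|P(b-b')\|^2\le h\beta^2/j$, so a suitable $b'$ exists.

Take $z'=\Pi_j(z+Pb')-Pb'$. Since $z=P\delta-Pb$,
$$z-z'=(I-\Pi_j)\big(P\delta-P(b-b')\big).$$
The tests $|\langle f_k,\delta\rangle|\le C\sqrt\ell$ and (6) then yield
$$D^2\le C\ell H+\frac{CHh\beta^2}{(j+1)^2}. \tag{8}$$

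Put $\phi=\min\{\beta\sqrt{H/s},(Hh\beta^2)^{1/3}\}$ and choose $j=\lfloor\phi\rfloor$. One of (7) and (8) gives $D^2\le C(\ell H+\phi)$. In either case, $z'=0$ if $j=0$, and $\psi_\rho(z')_{\mathcal C}\in\mathcal G_j$ otherwise.

*Step 4: clipping.* For $\rho>0$, define $\Psi(y)=\sum_{u\in\mathcal C}\min\{y_u^2,\rho|y_u|\}$. With $g=\psi_\rho(z')_{\mathcal C}$,
$$\|g\|^2\le\Psi(z')=\langle g,\delta-b-(z-z')\rangle\le\|g\|\big(C\sqrt{j\ell}+D\big)+\rho\beta.$$
Hence $\Psi(z')\le C(j\ell+D^2+\rho\beta)$. Since $\Psi(z)\le4\Psi(z')+4D^2$, we obtain
$$\Psi(z)\le C(\ell H+\ell\phi+\rho\beta). \tag{9}$$

*Step 5: summation.* By (5) and concavity,
$$\sum_i\phi_i\le C\sqrt\ell\min\{\sqrt{Hs},(dHhs^2)^{1/3}\}.$$
By (6) and $N\le n$, it follows that $N\sum_i\phi_i\le C\sqrt\ell\,n\Phi$.

The map $t\mapsto\min\{t,\rho\sqrt t\}$ is subadditive. Every $y\in\mathbb R^d$ therefore satisfies $\|y\|\le\rho+\rho^{-1}\sum_i\min\{y_i^2,\rho|y_i|\}$. Applying this to the columns of $Z$ and using (9),
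$$\|Z_{\mathcal C}\|_{2,1}\le N\rho+\frac{C\ell}\rho\Big(dH+\sum_i\phi_i\Big)+Cs\sqrt\ell.$$
For the best $\rho$, the right side is at most $C\ell(\xi\sqrt{dn}+\sqrt{n\Phi}+s)$. Sum over the classes and add (5). ∎

### C. Proof of Lemma 2

Take $\tau=1$. Fix a row $y=z+v+\eta$, where $z\in L$ and $v$ has support $S$.

Let $f=z'+v'$ with $z'\in L$ and $v'\in\mathbb R^S$. For $u\notin S$,
$$f_u^2\le h_u\|z'\|^2\le\tfrac43h_u\|z'_{S^c}\|^2\le\tfrac43h_u\|f\|^2.$$
So the projection of $\eta$ onto $E_S$ has variance at most $\frac43h_u$ at each $u\notin S$, and at most $1$ on $S$. If user $u$ has $k_u$ anomalous entries, its expected error is at most $(\frac43dh_u+k_u)^{1/2}\le2\sqrt{dh_u}+k_u$. Summing proves the first claim.

For any $S'$, the orthogonal complement of $E_{S\cap S'}$ in $E_{S\cup S'}$ has dimension at most $|S\triangle S'|$. At most $n^j$ sets have $|S\triangle S'|=j$. By Lemma 5(i), with probability at least $1-1/T$, for all rows and all $S'$, the projection of $\eta$ onto this complement has squared norm at most $C_1\ell|S\triangle S'|$.

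Let $S'$ be the selected set, and put $k=|S\setminus S'|$ and $k'=|S'\setminus S|$. Assumption 2 gives $\operatorname{dist}(z+v,E_{S'})^2\ge\frac34k\gamma^2$. Comparing both fits inside $E_{S\cup S'}$,
$$\tfrac38k\gamma^2-2C_1\ell(k+k')\le\operatorname{dist}(y,E_{S'})^2-\operatorname{dist}(y,E_S)^2\le3C_1\ell(k-k').$$
For $\gamma^2\ge16C_1\ell$, this forces $k=k'=0$. ∎

### D. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* Condition on the history before an epoch of length $t$. The policy is fixed during the epoch, so the users and chosen arms are i.i.d. and independent of the epoch's noise. By Lemma 5(ii), all $G_u\succeq\tau^{-2}I$ with probability at least $1-1/T$. Given such a design, (1) holds exactly.

A greedy round for user $u$ has regret at most $2\max_{x\in\mathcal A}|\langle x,\widehat M_u-M_u\rangle|$. The next epoch therefore costs at most $C(t/n)\|\widehat M-M\|_{2,1}$ in expectation. Under any policy, a round costs at most $C\|M\|_{2,1}/n\le C$. Hence the first epoch and all failure events contribute at most $Cnd\ell$.

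Insert Lemmas 1 and 2, use $t\tau/n\le C\sqrt{t/n}$, and sum the geometric series. The term with $\Phi$ occurs only under Rule A, hence only for $t\le C\ell T_\gamma$. The informed bound uses only the first claim of Lemma 2. ∎

*Proposition 1.* We replace step 5 of Algorithm 1, and again take $\tau=1$. The Gaussian bounds below hold together with probability at least $1-1/T$, by Lemma 5(i).

Following [19], let $\widehat V$ minimize $\|V'\|_1$ subject to $\|(Y-V')(I-P)\|_\infty\le C\sqrt\ell$. Put $B=V-\widehat V$ and $S=\operatorname{supp}V$. Since $V$ is feasible, $\|B_{S^c}\|_1\le\|B_S\|_1$.

Let $B_0$ retain the entries of $B$ on $S$ and its $s$ largest other entries. Split the rest, in decreasing order of magnitude, into blocks of size $s$. The Frobenius norms of these blocks sum to at most $\|B_{S^c}\|_1/\sqrt s\le\|B_0\|_F$. Assumption 2 gives $\|B_0P\|_F\le\|B_0\|_F/2$ and $\|BP\|_F\le\|B_0\|_F$. Therefore
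$$\tfrac12\|B_0\|_F^2\le\langle B_0,B(I-P)\rangle\le C\sqrt{s\ell}\,\|B_0\|_F.$$
It follows that $\|B\|_F\le C\sqrt{s\ell}$ and $\|B\|_1\le Cs\sqrt\ell$.

Put $Y'=Y-\widehat V$. For each class $\mathcal C$, let $\widehat Z$ minimize $\|(Y'-Z')_{\mathcal C}\|_F$ over matrices $Z'$ with rows in $L$ and $\|Z'-Y'P\|_F\le C\sqrt{s\ell}$. Output $\widehat Z+\widehat V$ on $\mathcal C$.

The matrix $Z_0=\Theta W+\Xi P$ is feasible. So $E=\widehat Z-Z_0$ satisfies $\|E\|_F\le C\sqrt{s\ell}$, and, with $N$ and $H$ as in (6),
$$\|E_{\mathcal C}\|_F^2\le2\langle E_{\mathcal C},B+\Xi(I-P)\rangle\le C\|E\|_F\big(\sqrt{H/N}\,\|B\|_1+\sqrt{dH\ell}\big).$$
Here we used $|E_{iu}|\le\sqrt{h_u}\|E\|_F$ and $\mathbb E\|(\Xi(I-P))_{\mathcal C}P\|_F^2\le dH$. By (6) and $s\le\sqrt{nd}$,
$$\|E_{\mathcal C}\|_{2,1}^2\le N\|E_{\mathcal C}\|_F^2\le C\ell n\xi\sqrt{sd}.$$
The output error on $\mathcal C$ is $E+\Xi P-B$, and $\|\Xi P\|_{2,1}+\|B\|_1\le C\xi\sqrt{dn\ell}$. The epoch argument above completes the proof. ∎

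### E. Proof of Lemma 3

Put $t=-z/a$, so that $|t|\le p/(96K^2)$. Let
$$w_j=\prod_{|k|\le K,\ k\ne j}\frac{t-k}{j-k},\qquad |j|\le K,$$
be the Lagrange weights at $t$. We view $w$ as a signed measure on $\mathbb Z$ of total mass one. For $j\ne0$,
$$|w_j|\le\frac{|t|\,K!^2}{|t-j|\,(K+j)!\,(K-j)!}\le2|t|.$$
Hence $\varepsilon=w-\delta_0$ satisfies $\|\varepsilon\|_1\le8K|t|$.

Let $\mu=(1-p)\delta_0+pq$. We have $q(j)\ge1/(9K)$ for $|j|\le K$, and $q(j-k)\le3q(j)$ for all $j$ and $|k|\le K$. Thus, for every $j$,
$$|(\mu*\varepsilon)(j)|\le(9K+3)\|\varepsilon\|_1q(j)\le pq(j).$$
So $\mu*w=\mu+\mu*\varepsilon$ is a probability law, bounded by $2pq$ away from zero. Let $J_z$ have this law. In particular, $J_0\sim\mu$.

Let $\varphi$ be the standard Gaussian density, and interpolate $x\mapsto\varphi(y-z-ax)$ at $t$. By the Hermite–Genocchi formula, the interpolation error is $\prod_{|k|\le K}(t-k)/(2K+1)!$ times an average of the $(2K+1)$-st derivative. The averaging law does not depend on $y$. Orthogonality of the Hermite polynomials gives $\int|\varphi^{(k)}|\le\sqrt{k!}$. Therefore
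$$\int\Big|\sum_jw_j\varphi(y-z-aj)-\varphi(y)\Big|dy\le\frac{K!^2}{(2K+1)!}\,a^{2K+1}\sqrt{(2K+1)!}\le4^{-K}.$$
Convolving with the law of $aJ_0$ does not increase this distance. ∎

### F. Proofs of Lemma 4 and Theorem 2

*The prior.* Put $\tau^2=n/(2T')$, and let $Z$ have $d$ independent $\mathcal N(0,Q)$ rows. If $m>0$, put $p=s/(2000dm)$. Given $Z$, draw independent entries $B_{iu}=aJ_{Z_{iu}}$ for $u\in\mathcal H$ whenever $Z_{iu}$ lies in the range of Lemma 3. Set all other entries of $B$ to zero. With $W^+$ the pseudoinverse, take
$$\Theta=\tau ZW^+,\qquad V=\tau B,\qquad\text{so that}\quad M=\tau(Z+B).$$

By (4), nonzero entries of $V$ have size at least $a\tau\ge\gamma$. Also $\operatorname{tr}Q\le n$ and $\sum_j|j|q(j)=1/\sinh(1/K)\le K$. Since $T'\ge T_W$,
$$\mathbb E|\operatorname{supp}V|\le\frac s{1000},\qquad \mathbb E\|V\|_1\le\frac{\tau sK}{1000}\le10^{-3},\qquad \mathbb E\|\Theta\|_F^2\le\frac{\tau^2dn}{\sigma_W^2}\le10^{-3}.$$
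By Markov's inequality, Assumption 1 holds with probability at least $0.997$.

*Reduction to one observation.* Write the arm set as $\{\pm\chi_t\}$ and the chosen arm as $\pi_t\chi_t$, with $\pi_t=\pm1$. Multiplying the payoff by $\pi_t$ gives $\langle\chi_t,M_{u_t}\rangle$ plus fresh standard Gaussian noise. The learner's information thus does not depend on its actions.

Fix $t\le T'$, and let the rows of $X_u$ be the contexts of user $u$ before round $t$. By Lemma 5(ii), with probability at least $1/2$ we have $X_u^\top X_u\preceq\tau^{-2}I$ for all $u$. This event is independent of the instance and of $(u_t,\chi_t)$.

Condition on such a design and on $(u_t,\chi_t)=(u,\chi)$ with $u\notin\mathcal H$. The past data can be generated from $Y=Z+B+\Xi$: for each user $u'$, add independent $\mathcal N(0,I-\tau^2X_{u'}X_{u'}^\top)$ noise to $\tau X_{u'}Y_{u'}$. So we may treat $\pi_t$ as a randomized function of $Y$.

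*Removing the hubs.* By (4), for large $C_2$, all $Z_{iu'}$ with $u'\in\mathcal H$ lie in the range of Lemma 3 with probability at least $0.999$. Also $dm4^{-K}\le10^{-3}$. The law of $(Z,Y)$ is therefore within total variation $0.002$ of an ideal law, in which $(Z,Y_{\mathcal H^c})$ is unchanged and $Y_{\mathcal H}$ is independent of it.

Put $Q'=Q_{\mathcal H^c\mathcal H^c}$. Under the ideal law, the rows of $Z_{\mathcal H^c}$ are independent Gaussians given $Y$, with covariance $Q'(I+Q')^{-1}\succeq Q'/2$. Let $X=\langle\chi,Z_u\rangle$, and write its variance as $dQ_{uu}=2v^2$. Its posterior variance is at least $v^2$, and its posterior mean is a centered Gaussian of variance at most $v^2$. With $\eta$ standard Gaussian,
$$\mathbb P(\pi_tX\le-v)\ge\mathbb P(|\eta|\le1)\,\mathbb P(\eta\ge2)>0.015.$$

Under the true law, this event and Assumption 1 hold together with probability at least $0.01$. The round then has regret at least $2\tau v$. Average over the design and the user, and sum over $t\le T'$. Some instance satisfying Assumption 1 attains at least this average, which proves Lemma 4. ∎

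*Theorem 2.* Take $Q=P$, $m=0$ and $T'=T$ in Lemma 4. Then $V=0$, so the support carries no information, and we obtain $c\,\xi(W)\sqrt{dT}$.

For the second term, let every column of $\Theta$ be $-\frac34e_1$. For $s$ fixed users, set $V_{1u}=\frac34+\tau\zeta_u$ with independent uniform signs $\zeta_u$. Since $\tau\le1/4$, Assumption 1 holds, and these users have $M_u=\tau\zeta_ue_1$. By the same reduction, the learner must guess $\zeta_u$ from $\zeta_u+\eta$. It errs with probability at least $\mathbb P(\eta\ge1)$, at cost $2\tau$. The total is at least $cT(s/n)\tau\ge cs\sqrt{T/n}$. ∎

### G. Proof of Theorem 3

*From frames to networks.* Let $U\in\mathbb R^{n\times r}$ have orthonormal columns orthogonal to $\mathbf 1$. Suppose that $\|(U\theta)_S\|^2\le\|\theta\|^2/8$ for $|S|\le2s$. Define
$$W=\tfrac1n\big(\mathbf 1\mathbf 1^\top+UU^\top\big).$$
The entries of $UU^\top$ lie in $[-1,1]$, so $W$ is nonnegative, symmetric and stochastic. Here $P=\mathbf 1\mathbf 1^\top/n+UU^\top$, so $h_u=1/n+\|U_u\|^2$, and $W$ is redundant for $s\le n/16$. Finally, $\sigma_W\ge1/n$ gives $T_W\le(nd)^5$. Put $N=2\lfloor n/4\rfloor$.

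*The first two terms.* Let $r=\lfloor c'\xi^2\rfloor$ for a small absolute constant $c'$. Let $U$ be an $N\times r$ frame from Lemma 7, padded with zero rows, and omit $U$ if $r=0$. Then
$$\max\{1,\sqrt{r/8}\}\le\xi(W)\le1+\sqrt r\le\xi,\qquad h(W)\le1/n+2r/N\le h.$$
Theorem 2 gives $R^*\ge c(\xi\sqrt{dT}+s\sqrt{T/n})$ on this network.

*When the third term matters.* Put $\Phi=\Phi(\xi,h)$, $\Lambda_1=\sqrt{128C_0}\,\Lambda$ and $T'=\min\{T,\lfloor n/(6K\gamma^2)\rfloor\}$. If $\Phi<\Lambda_1(\xi^2d+s^2/n)$, the network above already proves the theorem. The same holds if $T'<T/n$, because then $T_\gamma\le12KT/n$ and $\Phi\le n$.

We may therefore assume that neither inequality holds. In particular, $T'\ge(nd)^5$ and $T'\ge T_\gamma/(12K)$.

*Parameters.* Now let $r=\lfloor\Phi/(d\Lambda_1)\rfloor$, and let $m$ be the least even integer with $m\ge C_0(s+r/h)$. Then
$$2dr\ge\Phi/\Lambda_1\ge\xi^2d+s^2/n. \tag{10}$$
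The two bounds that define $\Phi$ give
$$d^2r^2m\le2C_0\Big(\frac{\Phi^2s}{\Lambda_1^2}+\frac{\Phi^3}{dh\Lambda_1^3}\Big)\le\frac{\xi^2s^2}{32\Lambda^2}. \tag{11}$$
By (10), $s^2\le2ndr$, so (11) yields $mr\le\xi^2n/16$. Since $r\ge\xi^2/2$, we also have $m\le n/8\le N$.

*The network.* Take frames $A\in\mathbb R^{m\times r}$ and $G\in\mathbb R^{N\times r}$ from Lemma 7. With $\epsilon=\xi/(4\sqrt r)$, set
$$U=\frac1{\sqrt{1+\epsilon^2}}\begin{pmatrix}A\\ \epsilon G\\0\end{pmatrix}.$$
The first $m$ users are the hubs $\mathcal H$. The next $N$ users depend on the same $r$ directions, with relative strength $\epsilon$. The matrix $U$ inherits the required properties from $A$ and $G$. Moreover,
$$\xi(W)\le1+\sqrt{mr/n}+\epsilon\sqrt r\le1+\xi/2\le\xi,\qquad h(W)\le1/n+2r/m\le h.$$
Thus $W\in\mathcal W(\xi,h)$.

*The regret.* Take $Q=(1+\epsilon^{-2})UU^\top$. Outside $\mathcal H$, its only nonzero block is $GG^\top\preceq I$. For $u\in\mathcal H$, (11) gives
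$$Q_{uu}=\frac{\|A_u\|^2}{\epsilon^2}\le\frac{32r^2}{m\xi^2}\le\Big(\frac s{dm\Lambda}\Big)^2.$$
So (4) holds. By Lemma 4, the users outside $\mathcal H$, all of whom are normal, suffer regret at least
$$c\sqrt{\frac{dT'}n}\;N\sqrt{\frac r{2N}}\ \ge\ c\sqrt{drT'}\ \ge\ \frac{c\sqrt{\Phi T_\gamma}}{K^2}.$$
Choosing the harder of the two networks completes the proof. ∎
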